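# Pullback geometries that are stable on all of the data space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffeomorphism from $\mathbb R^d$ onto a geodesically convex subset $\Omega$ of a symmetric space equips the data space with non-linear interpolation and barycentres. The known $\ell^2$-stability bounds for these operations are local. We determine when global bounds are possible. Some diffeomorphism makes geodesic midpoints globally Lipschitz if and only if $\Omega$ is a product of Euclidean polyhedra, spherical polyhedra and hyperbolic polytopes of finite volume. A single constant can serve for all interpolation times and all barycentres if and only if, in addition, no spherical factor has a great circle in its closure. In particular, the only complete stable geometries are bi-Lipschitz pullbacks of flat space. We also quantify the cost of stability. A Lipschitz constant $L$ allows on the order of $L^{d-1}$ facets and no more, the optimal constant of the regular $m$-gon is $1/\sin(2\pi/m)$ for $m\ge4$, and on hyperbolic balls the constant grows exponentially with the radius for every diffeomorphism.

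## 1 Introduction

One way to adapt data analysis to a non-linear data set is to map $\mathbb R^d$ into a symmetric Riemannian manifold by a diffeomorphism $\varphi$, compute there, and map the result back. Diepeveen [7] studied how the resulting geodesics and barycentres react to small $\ell^2$-perturbations of the data. His bounds multiply a curvature factor by local Lipschitz constants of $\varphi$ and $\varphi^{-1}$. They suggest making $\varphi$ nearly isometric around the data, and they favour negative curvature over positive curvature.

The pullback geometry, however, is defined on the whole data space, and it may be evaluated on outliers or new samples. One would therefore like a Lipschitz constant that is valid everywhere. The bounds of [7] are well suited to this when $\varphi$ is bi-Lipschitz, but that condition is not necessary. For example, $\varphi(x)=e^x$ has unbounded distortion, while its interpolant $\log((1-t)e^x+te^y)$ is $1$-Lipschitz in each end point.

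This leads to two questions. *Which latent spaces can be pulled back, by any diffeomorphism at all, so that interpolation is stable on all of $\mathbb R^d$?* And when it is possible, *how large must the stability constant be?*

### 1.1 Related work

**Stability of pullback geometry.** Work following [7] promotes local isometry on the support of the data [4, 8], or reparametrises geodesics to compensate for its absence [9]. We are not aware of results that classify latent spaces by the stability they permit.

**Lipschitz means.** For $d=1$, pullback barycentres are quasi-arithmetic means, whose Lipschitz properties are studied in [2]. Kovalev [15] asks which metric spaces carry some Lipschitz mean. In our problem the mean is prescribed and the metric is free.

**Hilbert geometry.** The closest results concern the Hilbert metric of a bounded convex domain in $\mathbb R^d$. It is bi-Lipschitz to Euclidean space if the domain is a polytope, by Bernig [3] and Vernicos [17], and only then, by Colbois and Verovic [6]. Affine interpolation is non-expansive for the Hilbert metric, so Theorem 3.7 contains this converse. Our theorem applies to every proper doubling metric for which interpolation is Lipschitz, to unbounded domains, and to every symmetric space. We borrow two ideas from this literature: the packing of mutually visible boundary points [6, 10], and Bernig's logarithmic map.

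### 1.2 Contributions

**Characterisation of stable latent spaces.** Global stability forces $\Omega$ to be a product of polyhedra of constant curvature (Theorem 3.7). This excludes Euclidean balls and hyperbolic space in dimensions $d\ge2$. It also excludes every open convex subset of $\mathbb{CP}^n$ for $n\ge2$, and of the positive definite $n\times n$ matrices with the affine-invariant metric for $n\ge3$.

**Construction of stable diffeomorphisms.** We give an explicit stable diffeomorphism in every case that is not excluded, which completes the classification (Theorem 4.4).

**The cost of stability.** We find the sharp order of the number of facets allowed by a given constant, and the exact optimal constant of regular polygons (Theorem 5.2). We also prove an exponential lower bound on bounded hyperbolic balls (Theorem 5.3).

### 1.3 Outline

Section 2 fixes notation and lists the known results that we use. Section 3 derives the obstructions, and Section 4 gives the constructions and the classification. Section 5 treats the size of the constants, and Section 6 concludes.

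## 2 Preliminaries

### 2.1 Notation

Let $M$ be a complete locally symmetric Riemannian manifold of dimension $d$, with distance $d_M$. Let $\Omega\subset M$ be non-empty, open and *geodesically convex*: any $p,q\in\Omega$ are joined by a unique minimising geodesic $\gamma_{p,q}:[0,1]\to M$, and it lies in $\Omega$. We write
$$T^t_q(p):=\gamma_{p,q}(t).$$
If $\Omega$ is diffeomorphic to $\mathbb R^d$, it lifts isometrically to a geodesically convex subset of the universal cover. We therefore take $M$ to be simply connected.

A diffeomorphism $\varphi:\mathbb R^d\to\Omega$ has pullback geodesics $\gamma^\varphi_{x,y}=\varphi^{-1}\circ\gamma_{\varphi(x),\varphi(y)}$ [7, Prop. 2.1]. With $\|\cdot\|$ the $\ell^2$-norm, its *stability constants* are
$$L_t(\varphi):=\sup_{y,\;x\ne z}\frac{\|\gamma^\varphi_{z,y}(t)-\gamma^\varphi_{x,y}(t)\|}{\|z-x\|},\qquad L(\varphi):=\sup_{t\in[0,1]}L_t(\varphi).$$

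We say that $\varphi$ has *stable barycentres* if, for all $N$ and all positive weights $\mu_1,\dots,\mu_N$ with sum one, the function $x\mapsto\sum_k\mu_kd_M(\varphi(x),\varphi(x^k))^2$ has a unique minimiser $\bar x$, and
$$\|\bar x-\bar y\|\le B\max_k\|x^k-y^k\|$$
with $B$ independent of $N$, the weights and the data. The case $N=2$ gives $L(\varphi)\le B$.

We realise $\mathbb S^n$ and $\mathbb H^n$, for $n\ge2$, as the unit sphere and hyperboloid in $\mathbb R^{n+1}$. A *half-space* is a set $\{\ell>0\}$, where $\ell$ takes both signs and is an affine function on $\mathbb R^n$, or a linear function restricted to $\mathbb S^n$ or $\mathbb H^n$. For curvature $\kappa=0,1,-1$, let $\operatorname{sn}$ be the identity, $\sin$ and $\sinh$ respectively. For non-antipodal points at distance $\Delta$,
$$\ell(\gamma_{p,q}(t))=\frac{\operatorname{sn}((1-t)\Delta)}{\operatorname{sn}\Delta}\,\ell(p)+\frac{\operatorname{sn}(t\Delta)}{\operatorname{sn}\Delta}\,\ell(q).\tag{1}$$

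**Definition 2.1.** An *admissible polyhedron* is a non-empty set of one of the following kinds:

- an intersection of finitely many half-spaces of $\mathbb R^n$, possibly $\mathbb R^n$ itself;
- an intersection of finitely many, and at least one, half-spaces of $\mathbb S^n$;
- a polytope of finite volume in $\mathbb H^n$, that is, in the Klein model, the interior of the convex hull of finitely many points of the closed unit ball.

### 2.2 Known results

**(K1)** We have $M=M_0\times M_1\times\dots\times M_J$, where $M_0$ is Euclidean and the other factors are irreducible symmetric spaces with non-zero Einstein constant. Each of these is either compact or a Hadamard manifold with a totally geodesic hyperbolic plane through every point [11]. Rescaling a factor changes neither geodesics nor barycentres, so we normalise non-zero constant curvatures to $\pm1$.

**(K2)** An irreducible symmetric space containing a totally geodesic hypersurface has constant curvature [12, 5].

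**(K3)** Finitely many weighted points of $\mathbb R^n$ or $\mathbb H^n$ have a unique barycentre. The same holds for points in an open hemisphere of $\mathbb S^n$, and the barycentre lies in that hemisphere [13, 1].

**(K4)** Let $\Delta=d_M(p,q)$ in a space of constant curvature $\kappa$. If $\kappa\le0$, the Hessian of $\frac12d_M(\cdot,q)^2$ at $p$ is at least $1$, and $\|D_q\log_p\|\le1$. If $\kappa=1$ and $\Delta<\pi$, the corresponding bounds are $\Delta\cot\Delta$ and $\Delta/\sin\Delta$ [13].

## 3 Obstructions to stable interpolation

Throughout this section, $\rho$ is a metric on $\Omega$ that induces its topology and satisfies the following conditions.

- It is *proper*: closed balls are compact.
- It is *doubling*: for some constants $C_0,s_0$, a ball of radius $b$ contains at most $C_0(1+b/a)^{s_0}$ points with mutual distances at least $a$.
- For one fixed $t\in(0,1)$, all maps $T^t_q$ with $q\in\Omega$ are $L$-Lipschitz for $\rho$.

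If $L_t(\varphi)\le L$, then $\rho(p,q)=\|\varphi^{-1}(p)-\varphi^{-1}(q)\|$ is such a metric. For a base point $o\in\Omega$ we put $r(p):=\rho(o,p)$.

We proceed in three steps. We first show that the boundary is flat, then that $\Omega$ is a product, and finally we identify the possible factors.

### 3.1 The boundary of a stable domain

In a sufficiently small convex ball $U\subset M$ we have
$$p\in\Omega\cap U,\quad q\in\overline\Omega\cap U\quad\Longrightarrow\quad\gamma_{p,q}([0,1))\subset\Omega.\tag{2}$$
Indeed, take $q'\in\Omega$ close to $q$. The geodesic from $q'$ through $\gamma_{p,q}(s)$ continues to a point close to $p$, which lies in $\Omega$.

Distinct boundary points *see each other* if they are joined by a unique minimising geodesic and its interior lies in $\Omega$. By (2), two points of $\partial\Omega\cap U$ either see each other or are joined by a geodesic in $\partial\Omega$. It also follows that $\Omega$ is the interior of $\overline\Omega$.

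**Lemma 3.1.**

1. *If $\xi$ and $\eta$ see each other, there is a constant $C$ such that, for all $p,q\in\Omega$ close to $\xi$ and $\eta$ respectively,*
$$\max\{r(p),r(q)\}\le L\rho(p,q)+C.\tag{3}$$
2. *Families of boundary points that pairwise see each other have bounded cardinality.*
3. *If $\partial\Omega\ne\emptyset$, then $L\ge1$.*

*Proof.* Since $T^t_p(p)=p$, we have
$$r(p)\le L\rho(p,q)+r(T^t_p(q)).$$
As $p\to\xi$ and $q\to\eta$, the point $T^t_p(q)$ tends to $\gamma_{\eta,\xi}(t)\in\Omega$, so the last term stays bounded. Exchanging $p$ and $q$ gives (3).

By (2), each boundary point $\xi$ is the end of a path in $\Omega$, and by properness $r\to\infty$ along it. For large $R$ the path contains a point with $r=R$, and these points tend to $\xi$ as $R\to\infty$. By (3), a finite family as in the second claim gives equally many points with $r=R$ and mutual distances at least $R/(2L)$. Doubling bounds their number.

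For the third claim, fix $q\in\Omega$ near $\xi\in\partial\Omega$ and let $p\to\xi$. By (2), $T^t_p(q)$ again converges in $\Omega$. Hence $r(p)\le Lr(p)+C$ while $r(p)\to\infty$. ∎

Call $\xi\in\partial\Omega$ *flat* if, near $\xi$, the boundary is a totally geodesic hypersurface and $\Omega$ is one of its two sides.

**Lemma 3.2.** *Flat points are dense in $\partial\Omega$.*

*Proof.* Call $\xi$ *regular* if it is a nearest boundary point to some $p\in\Omega$, and let $\nu_\xi$ be the initial direction of a shortest path from $\xi$ to $p$. Regular points are dense in $\partial\Omega$. The open ball around $p$ of radius $d_M(p,\xi)$ lies in $\Omega$, so every direction $v$ with $\langle v,\nu_\xi\rangle>0$ enters $\Omega$.

Suppose a geodesic from $\xi$ with direction $v$ lies in $\partial\Omega$. Then $\langle v,\nu_\xi\rangle\le0$. If the inequality were strict, the backward extension would enter $\Omega$, and (2) would give $\xi\in\Omega$. Thus $v\perp\nu_\xi$.

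Let $U$ be a small ball meeting $\partial\Omega$. By Lemma 3.1, there is a finite maximal family $\xi_1,\dots,\xi_n$ of regular points in $U$ that pairwise see each other. Every regular point in $U$ then belongs to one of the smooth hypersurfaces
$$S_i:=\{\eta\in U:\log_{\xi_i}\eta\perp\nu_{\xi_i}\}.$$
These are closed in $U$, so they cover $\partial\Omega\cap U$. As there are finitely many, one of them, say $S$, contains a non-empty relatively open part of $\partial\Omega$.

Choose an open set $V\subset U$ such that $\emptyset\ne\partial\Omega\cap V\subset S$ and $S$ cuts $V$ into two half-balls. Each half-ball lies in $\Omega$ or misses it. At least one lies in $\Omega$, and both cannot, because $\Omega$ is the interior of its closure. Hence $\partial\Omega\cap V=S\cap V$.

Suppose the second fundamental form of $S\cap V$ satisfies $\mathrm{II}(v,v)\ne0$ for some unit vector $v$. Take a curve $c$ in $S$ with $\dot c(0)=v$. For $s<s'$ near $0$, the geodesic from $c(s)$ to $c(s')$ has initial direction $v'$ close to $v$. It cannot lie in $S$, since that would force $\mathrm{II}(v',v')=0$. So infinitely many points pairwise see each other, contradicting Lemma 3.1. Therefore $S\cap V$ is totally geodesic. ∎

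**Lemma 3.3.** *Near a flat point $\xi$ we have $\Omega=\{\ell_\xi>0\}$, where $\ell_\xi$ defines a half-space in a single factor $M_j$ of constant curvature.*

*Proof.* Let $\nu=(\nu_0,\dots,\nu_J)$ be the normal at $\xi$. The Codazzi equation gives $R(X,Y)\nu=0$ for all $X,Y\perp\nu$.

Suppose that $\nu_j\ne0$ for some $j\ge1$, and that another component is also non-zero. Then $\nu^\perp$ projects onto the tangent space of $M_j$, so $R(\cdot,\cdot)\nu_j=0$. This contradicts (K1).

Hence $\nu$ is tangent to one factor, which has constant curvature by (K2). A totally geodesic hypersurface is locally determined by one tangent space, and the claim follows. ∎

**Proposition 3.4.** *We have $\Omega=P_0\times\dots\times P_J$. Here $P_j$ is an intersection of finitely many half-spaces if $M_j$ has constant curvature, and $P_j=M_j$ otherwise.*

*Proof.* Let $\xi$ be flat. We claim that $\ell_\xi>0$ on all of $\Omega$. Otherwise, since $\Omega$ is open, some $q\in\Omega$ has $\ell_\xi(q)<0$. In particular, $q$ and $\xi$ are not antipodal in the relevant factor. Fix a small $s>0$ and let $p\to\xi$ within $\Omega$. Then $\gamma_{p,q}(s)$ is a point of $\Omega$ near $\xi$, and by (1) the function $\ell_\xi$ is eventually negative there. This contradicts Lemma 3.3.

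Let $P_j$ be the interior of the intersection of all half-spaces $\{\ell_\xi>0\}$ belonging to $M_j$, with $P_j=M_j$ if there are none. The product $P$ of these sets is open and connected, and it contains $\Omega$. It contains no flat point, so by Lemma 3.2 it misses $\partial\Omega$. Thus $P=\Omega$.

It remains to prove finiteness. Choose one flat point for each half-space belonging to $M_j$. By the product structure, we may give these points the same components in all other factors. Let $\xi,\eta$ be two of them. If $\ell_\xi(\eta)=0$, the local inclusion $\{\ell_\eta>0\}\subset\{\ell_\xi>0\}$ at $\eta$ would make the two half-spaces equal. So $\ell_\xi(\eta)>0$.

The two points are therefore not antipodal. The geodesic from $\xi$ to $\eta$ lies in $\overline\Omega$ and enters $\Omega$ immediately, so by (2) they see each other. Lemma 3.1 now bounds the number of half-spaces. ∎

### 3.2 Curvature effects

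Negative curvature creates a further obstruction at infinity.

**Lemma 3.5.** *Let $Y\subset M$ be a totally geodesic hyperbolic space through $o$. There is no infinite family of rays from $o$ in $Y\cap\Omega$ such that all lines joining their ideal end points lie in $\Omega$.*

*Proof.* Take unit speed rays $\sigma_0,\dots,\sigma_n$ from such a family. Put $\tau=1-t$ and $r_i(s)=r(\sigma_i(s))$, so that $r_i(s)\to\infty$.

For $y=\sigma_i(\tau s/t)$, the map $T^t_y$ sends $o$ to $\sigma_i(\tau s)$ and $\sigma_i(s)$ to $\sigma_i(2\tau s)$. For $j\ne i$, the segment from $\sigma_j(s)$ to $y$ converges to the line joining the two ideal points. Its length is $s/t+O(1)$. The point $T^t_y(\sigma_j(s))$ is thus at distance $s+O(1)$ from $\sigma_j(s)$, and it accumulates on a compact part of that line. So, for large $s$ and $i\ne j$,
$$r_i(\tau s)\le Lr_j(s)+C,\qquad r_i(2\tau s)\le L\rho(\sigma_i(s),\sigma_j(s))+C.\tag{4}$$

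Next, $T^t_{\sigma_0(u)}$ sends the pair $(o,\sigma_0(b))$ to $(\sigma_0(tu),\sigma_0(tu+\tau b))$. The triangle inequality gives
$$r_0(m\tau b)\le mLr_0(b)\qquad(m\in\mathbb N,\ b>0).\tag{5}$$

There are arbitrarily large $a$ with $R:=r_0(a)=\max_{[0,a]}r_0$. Put $s=a/(2\tau^2)$ and $m=\lceil1/(2\tau^4)\rceil$. For distinct $i,j\ge1$, (4) and (5) yield
$$R\le Lr_i(2\tau s)+C\le L^2\rho(\sigma_i(s),\sigma_j(s))+C',$$
$$r_i(s)\le Lr_0(s/\tau)+C\le mL^2R+C.$$
Letting $R\to\infty$, doubling bounds $n$ in terms of $L$, $t$, $C_0$ and $s_0$. ∎

Positive curvature creates an obstruction to bounds that are uniform in time.

**Lemma 3.6.** *If the maps $T^t_q$ are $L$-Lipschitz for all $t\in[0,1]$, then no spherical polyhedron among the factors of $\Omega$ has a great circle in its closure.*

*Proof.* Suppose there is such a circle. All defining functions of the factor vanish on its plane. So the factor contains a point $o$ orthogonal to this plane, as well as all points
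$$\sigma_u(\varepsilon)=u\cos\varepsilon+o\sin\varepsilon,\qquad u\text{ on the circle},\quad0<\varepsilon\le\pi/2.$$
We hold the other factors fixed and use $o$ as base point.

For $\varepsilon\le\pi/4$, take $t=1-3\varepsilon/\pi$ and $q=\sigma_u(\varepsilon/(2t))$. Then $T^t_q$ sends $(\sigma_u(\pi/6),o)$ to $(\sigma_u(\varepsilon),\sigma_u(2\varepsilon))$. Hence $\rho(\sigma_u(\varepsilon),\sigma_u(2\varepsilon))\le C$ uniformly. For $\varepsilon=2^{-j}\pi/2$ this gives $r(\sigma_u(\varepsilon))\le Cj$.

Now take $q=\sigma_{-u}(\varepsilon)$. The map $T^{1/2}_q$ sends $\sigma_u(\varepsilon)$ to $o$, and sends $\sigma_{u'}(\varepsilon)$ to the normalisation of $(u'-u)\cos\varepsilon+2o\sin\varepsilon$. If $\|u-u'\|\ge2\tan\varepsilon$, the latter point is at spherical distance at least $\pi/4$ from $o$. Its $\rho$-distance from $o$ is then at least a fixed $c>0$, and so $\rho(\sigma_u(\varepsilon),\sigma_{u'}(\varepsilon))\ge c/L$.

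A ball of radius $Cj$ therefore contains on the order of $2^j$ uniformly separated points. This contradicts doubling. ∎

**Theorem 3.7 (Stability forces polyhedra).** *Under the assumptions of this section, $\Omega$ is a product of admissible polyhedra.*

*Proof.* Consider the factors in Proposition 3.4. If $M_j$ is compact, then $P_j\ne M_j$, because a point and a farthest point from it are joined by more than one minimising geodesic. So $M_j$ is a sphere and $P_j$ is admissible.

If $M_j$ is non-compact and $j\ge1$, then (K1) and Lemma 3.5 exclude $P_j=M_j$. So $M_j=\mathbb H^n$, and in the Klein model $P_j$ is the intersection of the open unit ball with an open Euclidean polyhedron $Q$. If $Q$ were not contained in the ball, it would contain an open piece of the unit sphere together with all its chords. This contradicts Lemma 3.5. Hence $P_j=Q$ is admissible. ∎

## 4 Diffeomorphisms for stable interpolation and barycentres

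### 4.1 Logarithmic coordinates

Let $P$ be an admissible polyhedron of dimension $n$ and curvature $\kappa$. For $\kappa=0$ put $Q=P$. For $\kappa=\pm1$ we use projective coordinates
$$p=h\cdot(x,1),\qquad h=p_{n+1}=(1+\kappa\|x\|^2)^{-1/2}.$$
In the spherical case we first rotate so that $p_{n+1}$ is a positive multiple of the sum of the defining functions $\ell_i$. In all cases $P$ becomes a Euclidean polyhedron
$$Q=\{x:f_i(x)>0\text{ for all }i\},\qquad f_i(x)=\langle a_i,x\rangle+b_i,$$
where constant functions $f_i$ are discarded.

For $\kappa=1$, let $E=\bigcap_i\ker\ell_i$. Then $Q=E\times Q'$ with $Q'$ bounded, because the positive functions $\ell_i(x,1)$ have constant sum. The closure of $P$ contains a great circle exactly when $\dim E\ge2$.

For $\varepsilon>0$ define
$$\psi_\varepsilon(x):=x+\varepsilon\sum_ia_i\log f_i(x),\qquad F_x(v):=\max_i\frac{|\langle a_i,v\rangle|}{f_i(x)},$$
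with $F=0$ if there are no constraints. The sum is Bernig's map [3].

Call coefficients $(c_i)$ *one-sided* if the non-zero vectors $c_ia_i$ lie in a common open linear half-space. There is $\delta>0$, depending only on the $a_i$, such that
$$\Big\|\sum_ic_ia_i\Big\|\ge\delta\sum_i|c_i|\qquad\text{for all one-sided }(c_i).\tag{6}$$
Indeed, there are finitely many one-sided sign patterns, and for each of them the convex hull of the corresponding vectors $\pm a_i$ misses the origin. This is a form of the bound on scaled projections in [16].

**Lemma 4.1.** *The map $\psi_\varepsilon:Q\to\mathbb R^n$ is a diffeomorphism, and $\|D_x\psi_\varepsilon[v]\|\asymp\|v\|+F_x(v)$ uniformly in $x$ and $v$.*

*Proof.* For $z\in\mathbb R^n$, consider the function
$$\tfrac12\|x-z\|^2+\varepsilon\sum_i(f_i\log f_i-f_i)(x).$$
It is continuous and strongly convex on $\overline Q$. Its inward derivative at the boundary is $-\infty$, so its minimiser lies in $Q$. This minimiser is the unique solution of $\psi_\varepsilon(x)=z$.

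Next, $D_x\psi_\varepsilon[v]=v+w$, where $w=\sum_ic_ia_i$ and $c_i=\varepsilon\langle a_i,v\rangle/f_i(x)$. Each non-zero $c_ia_i$ has positive inner product with $v$. So $(c_i)$ is one-sided and $\|v+w\|^2\ge\|v\|^2+\|w\|^2$. The lower bound follows from (6), and it shows that the differential is invertible. The upper bound is immediate. ∎

We will use the following observation twice. Let $\bar x=\sum_k\lambda_kx^k$ with $\lambda_k=\omega_k/\sum_l\omega_l$, where $x^k\in Q$ and $\omega_k>0$ depend smoothly on a parameter. Differentiating $f_i(\bar x)=\sum_k\lambda_kf_i(x^k)$, in which all terms are positive, gives
$$F_{\bar x}(\dot{\bar x})\le\max_kF_{x^k}(\dot x^k)+2\max_k|\dot\omega_k/\omega_k|.\tag{7}$$

### 4.2 Stability on a single polyhedron

**Proposition 4.2.** *Let $P$ be admissible, with $\dim E\le1$ if $\kappa=1$. Then some diffeomorphism $\mathbb R^n\to P$ has stable barycentres.*

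*Proof.* Let $|v|$ be the Riemannian norm. Put $|v|_*=|v|$ for $\kappa\le0$ and $|v|_*=|v|/h$ for $\kappa=1$. Weighting by the height in this way is in the spirit of Kendall [14]. Set $\|v\|_x:=|v|_*+F_x(v)$.

*Step 1: there is a diffeomorphism $\Psi:Q\to\mathbb R^n$ with $\|D_x\Psi[v]\|\asymp\|v\|_x$.*

For $\kappa=0$, take $\Psi=\psi_1$.

For $\kappa=-1$, we have $|v|=\frac12(1/s_++1/s_-)$, where $s_\pm>0$ and $\|x\pm s_\pm v\|=1$. Since $Q$ lies in the unit ball, $\|v\|\le|v|\le F_x(v)$. So $\psi_1$ works again.

For $\kappa=1$, we have
$$|v|_*^2=h^2\big(\|v\|^2+\|x\wedge v\|^2\big).\tag{8}$$
If $E=0$, then $Q$ is bounded and $\psi_1$ works. If $\dim E=1$, write $x=(u,x')$ and $v=(v_u,v')$. Since $x'$ is bounded, (8) gives
$$|v|_*\asymp\frac{|v_u|}{\sqrt{1+u^2}}+\|v'\|.$$
We then take $\Psi(x)=(\operatorname{arsinh}u,\psi_1(x'))$, with $\psi_1$ formed for $Q'$.

*Step 2: barycentres do not expand $|\cdot|_*$.*

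For $\kappa=0$ the barycentre is affine, and the proposition follows from Step 1 and (7). So let $\kappa=\pm1$. Let $\bar p$ be the barycentre of $p^1,\dots,p^N\in P$ given by (K3), and put $\Delta_k=d_M(\bar p,p^k)$. The equation $\sum_k\mu_k\log_{\bar p}p^k=0$ reads
$$A\bar p=\sum_k\mu_k\frac{\Delta_k}{\operatorname{sn}\Delta_k}\,p^k,\qquad A:=\sum_k\mu_k\frac{\Delta_k\operatorname{sn}'\Delta_k}{\operatorname{sn}\Delta_k}.$$
With $\omega_k:=\mu_kh(p^k)\Delta_k/\operatorname{sn}\Delta_k$, this becomes
$$Ah(\bar p)=\sum_k\omega_k,\qquad\bar x=\frac{\sum_k\omega_kx^k}{\sum_k\omega_k}.$$
In particular, $A>0$ and $\bar p\in P$.

By (K4), the Hessian of $\frac12\sum_k\mu_kd_M(\cdot,p^k)^2$ at $\bar p$ is at least $1$ for $\kappa=-1$, and at least $A$ for $\kappa=1$. Uniqueness and the implicit function theorem show that $\bar p$ depends smoothly on the data. Differentiating its equation and using (K4) gives
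$$|\dot{\bar p}|\le\sum_k\mu_k|\dot p^k|\quad(\kappa=-1),\qquad A|\dot{\bar p}|\le\sum_k\omega_k|\dot p^k|_*\quad(\kappa=1).$$
In both cases $|\dot{\bar p}|_*\le\max_k|\dot p^k|_*$.

*Step 3: the weights vary slowly.*

Suppose $\|\dot x^k\|_{x^k}\le1$ for all $k$. In both geometries, the derivative of $\log h(p^k)$ is then at most $1$ in absolute value.

For $\kappa=-1$, the function $\log(\Delta/\sinh\Delta)$ is $1$-Lipschitz, and $|\dot\Delta_k|\le2$. For $\kappa=1$, the derivative of $\log(\Delta/\sin\Delta)$ is bounded by $C/(\pi-\Delta)$, while Step 2 gives
$$|\dot\Delta_k|\le h(\bar p)+h(p^k)\le\|\bar p+p^k\|\le\pi-\Delta_k.$$
So $|\dot\omega_k/\omega_k|$ is bounded by an absolute constant. There is no difficulty at $\Delta_k=0$, since $\Delta/\operatorname{sn}\Delta$ is smooth in $\Delta^2$.

By (7) and Step 2, $\|\dot{\bar x}\|_{\bar x}$ is bounded by an absolute constant. Moving the data along straight segments in the coordinates $\Psi$ and using Step 1 shows that $\Psi^{-1}$ has stable barycentres. ∎

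**Proposition 4.3.** *For every admissible spherical polyhedron, $L_t(\psi_1^{-1})<\infty$ for each $t\in(0,1)$.*

*Proof.* By (1), in projective coordinates we have $T^t_y(x)=(1-\lambda)x+\lambda y$, where
$$\frac\lambda{1-\lambda}=\omega:=\frac{\sin(t\Delta)}{\sin((1-t)\Delta)}\cdot\frac{h(y)}{h(x)}.$$
For fixed $t$, the quotient of sines extends to a smooth positive function on $[0,\pi]$.

Move $x$ with velocity $v$. By (8) and the formula for $h$, the derivatives of $\Delta$ and $\log h(x)$ are at most $h(x)\|v\|$ in absolute value. Hence $|\dot\omega/\omega|\le C_th(x)\|v\|$. Moreover,
$$\lambda\le\min\{1,C_th(y)/h(x)\},\qquad\|y-x\|\le1/h(x)+1/h(y).$$
It follows that
$$\|D_xT^t_y[v]\|\le\|v\|+\lambda\|y-x\|\,|\dot\omega/\omega|\le C_t'\|v\|.$$
Together with (7) and Lemma 4.1, this proves the claim. ∎

### 4.3 The classification

**Theorem 4.4 (Classification of stable pullback geometries).** *Let $\Omega$ be a non-empty open geodesically convex subset of a simply connected symmetric space of dimension $d$. Below, $\varphi$ ranges over diffeomorphisms $\mathbb R^d\to\Omega$.*

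*(i) The following are equivalent:*

- *$L_t(\varphi)<\infty$ for some $\varphi$ and some $t\in(0,1)$;*
- *some $\varphi$ has $L_t(\varphi)<\infty$ for every $t$;*
- *$\Omega$ is a product of admissible polyhedra.*

*(ii) The following are equivalent:*

- *some $\varphi$ has $L(\varphi)<\infty$;*
- *some $\varphi$ has stable barycentres;*
- *$\Omega$ is a product of admissible polyhedra, and no spherical factor has a great circle in its closure.*

*Proof.* In each list the second statement implies the first. The first implies the third by Theorem 3.7 and Lemma 3.6. Geodesics and barycentres in a product are computed factor by factor, so the third implies the second by Propositions 4.2 and 4.3. ∎

**Corollary 4.5.** *Suppose that one of the following holds:*

- *the pullback metric is complete, and $L_t(\varphi)<\infty$ for some $t\in(0,1)$;*
- *equally weighted barycentres satisfy $\|\bar x-\bar y\|\le\frac BN\sum_k\|x^k-y^k\|$ for all $N$ and all data.*

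*Then $\Omega$ is Euclidean space and $\varphi$ is bi-Lipschitz.*

*Proof.* In the first case $\partial\Omega=\emptyset$. In the second case, one copy of $x$ and $N-1$ copies of $y$ give $L_{1-1/N}(\varphi)\le B/N$. For large $N$, Lemma 3.1 again gives $\partial\Omega=\emptyset$. By Theorem 4.4, $\Omega=\mathbb R^d$.

Now any point $p$ is sent to any point $p'$ by some $T^t_q$. With $\psi=\varphi^{-1}$, it follows that
$$(1-t)\|D_{p'}\psi[v]\|\le L_t(\varphi)\|D_p\psi[v]\|.$$
Taking $p=0$ and then $p'=0$ bounds $D\psi$ uniformly from above and below. ∎

The second hypothesis is the global form of the barycentre estimate in [7, Sec. 3.2]. Thus only flat geometries can keep the Euclidean $1/N$ sensitivity to each data point everywhere.

## 5 The cost of stability

### 5.1 The number of facets

Let $Q\subset\mathbb R^d$ be a polyhedron, with one function $f_i$ for each facet. Let $\chi(Q)\ge1$ be the least constant such that
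$$\Big\|\sum_{i\in I}\theta_ic_ia_i\Big\|\le\chi(Q)\Big\|\sum_{i\in I}c_ia_i\Big\|$$
whenever the closed facets indexed by $I$ have a common point, $(c_i)$ is one-sided and $\theta_i\in[0,1]$. It is finite by (6).

**Lemma 5.1.** *As $\varepsilon\to0$, we have $L(\psi_\varepsilon^{-1})\le\chi(Q)+O(\varepsilon)$.*

*Proof.* If the facets in $I$ have no common point, the affine function $\sum_{i\in I}f_i$ attains a positive minimum on $\overline Q$. So there is $\eta>0$ such that, for every $x\in Q$, the facets in $I:=\{i:f_i(x)<\eta\}$ have a common point.

Let $z=(1-t)x+ty$, and put
$$c_i=\varepsilon\frac{\langle a_i,v\rangle}{f_i(x)},\qquad\theta_i=\frac{(1-t)f_i(x)}{f_i(z)}\in[0,1].$$
Let $w=\sum_{i\in I}c_ia_i$ and $w'=\sum_{i\in I}\theta_ic_ia_i$. Up to uniform errors $O(\varepsilon\|v\|)$,
$$D_x\psi_\varepsilon[v]=v+w,\qquad D_z\psi_\varepsilon[(1-t)v]=(1-t)v+w'.$$
Since $0\le\langle v,w'\rangle\le\langle v,w\rangle$ and $\|w'\|\le\chi\|w\|$, expanding the squares gives $\|(1-t)v+w'\|\le\chi\|v+w\|$. The errors are absorbed using $\|v\|\le\|D_x\psi_\varepsilon[v]\|$. ∎

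**Theorem 5.2 (Optimal constants).** *Let $d\ge2$ and $t\in(0,1)$.*

1. *If $\varphi$ maps $\mathbb R^d$ onto a Euclidean polyhedron with $m$ facets, then $m\le2d\,(2L_t(\varphi)+1)^{d-1}$.*
2. *For every $n\ge1$ there is a diffeomorphism $\varphi$ onto a polyhedron with $n^{d-1}$ facets such that $L(\varphi)\le C_dn$.*
3. *For the regular $m$-gon with $m\ge4$,*
$$\inf_\varphi L_t(\varphi)=\inf_\varphi L(\varphi)=\frac1{\sin(2\pi/m)}.$$

*Proof.* (1) Assume $m\ge1$ and write $L=L_t(\varphi)\ge1$. Relative interior points of distinct facets see each other. Rescale the points with $r=R$ in the proof of Lemma 3.1 and let $R\to\infty$ along a subsequence. This gives $m$ unit vectors with mutual distances at least $1/L$. The open balls of radius $1/(2L)$ around them are disjoint and lie in a spherical shell. Comparing volumes gives $m\le(2L+1)^d-(2L-1)^d$, which implies the claim.

(2) For $j\in\{0,\dots,n-1\}^{d-1}$, take
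$$f_j(x',x_d)=x_d+\langle j,x'\rangle/n+\|j\|^2.$$
With $z=-x'/(2n)$ we have $f_j=x_d-\|z\|^2+\|z-j\|^2$. So the facets correspond to the Voronoi cells of the grid. There are $n^{d-1}$ of them, and facets with a common point have indices in one cube $j_0+\{0,1\}^{d-1}$.

Their normals are $a_j=G(j-j_0,1)$, where $G(y,s)=((y+sj_0)/n,s)$ satisfies $\|G\|\|G^{-1}\|\le C_dn$. Applying (6) to the fixed vectors $\{0,1\}^{d-1}\times\{1\}$ gives $\chi(Q)\le C_d'n$. Now use Lemma 5.1.

(3) Put $\alpha=2\pi/m$. Adjacent normals form the angle $\alpha$, so
$$\|c_1a_1\|\le\|c_1a_1+c_2a_2\|/\sin\alpha.$$
By convexity in the $\theta_i$, this gives $\chi\le1/\sin\alpha$. Lemma 5.1 yields the upper bound. For $m=4$, the lower bound is the last claim of Lemma 3.1.

Let $m\ge5$, and translate so that $\varphi(0)$ is the centre of the polygon. Call the segments from the centre to the midpoints of the sides *spokes*. In $\mathbb R^2=\mathbb C$, consider the closed polygonal path with vertices
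$$Re^{ij\alpha}\ \ (j\text{ even}),\qquad R\cos\alpha\;e^{ij\alpha}\ \ (j\text{ odd}),\qquad0\le j\le2m.$$
Rotate it so that its image under $\varphi$ starts on a spoke. This image winds twice around the centre. Hence there are $2m+1$ increasing times at which it lies on a spoke, with consecutive spokes different.

The path has only $2m$ sides. So one side contains points $x,x'$ that are mapped to different spokes, say with $\|x\|\ge\|x'\|$. This side is perpendicular to the radius at its inner end and subtends the angle $\alpha$. Therefore $\|x-x'\|\le\|x\|\sin\alpha$. For large $R$, (3) gives
$$\|x\|\le L_t(\varphi)\|x\|\sin\alpha+C.$$
Since $\|x\|\ge R\cos\alpha\to\infty$, we conclude that $L_t(\varphi)\sin\alpha\ge1$. ∎

### 5.2 Bounded regions of hyperbolic space

The instability of hyperbolic pullbacks can already be measured on bounded sets.

**Theorem 5.3 (Exponential instability).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, and let $\Omega\subset\mathbb H^d$ contain a closed ball $\mathcal B$ of radius $R$. Suppose that $\varphi:\mathbb R^d\to\Omega$ satisfies*
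$$\|\gamma^\varphi_{z,y}(t)-\gamma^\varphi_{x,y}(t)\|\le L\|z-x\|$$
*for all $t\in[0,1]$ and all $x,y,z\in\varphi^{-1}(\mathcal B)$. Then $L\ge ce^{R/37}$.*

*Proof.* Put $\rho(p,q)=\|\varphi^{-1}(p)-\varphi^{-1}(q)\|$. A *move* applies some $T^t_y$ to a pair of points. If $y$ and the pair lie in $\mathcal B$, it multiplies their $\rho$-distance by at most $L$. We use two kinds of moves.

A *slide* takes a pair on a line to any pair on that line of at most half the length. It is a homothety of the line. Its centre $y$ is no farther from the new midpoint than the old midpoint is.

A *crossing* concerns two ultraparallel lines in a plane, with common perpendicular $[f,f']$. Choose $y$ so that $f'$ is the midpoint of $[f,y]$. A pair on the first line with midpoint $f$ reaches the second line at a common time $t$, by symmetry. Its image is again a pair of distinct points.

Let a pair of length $1$ have midpoint $z$ and lie on a line $\Lambda$. Let $\Lambda'$ be a line through $z$ at angle $\vartheta\in[0,\pi/2]$ to $\Lambda$. In a plane containing both, take the ray from $z$ that bisects an angle $\pi-\vartheta$ between them. Let $\Lambda''$ be perpendicular to this ray at distance $1$ from $z$. The angle of parallelism $\arcsin(1/\cosh1)$ is less than $\pi/4$, so $\Lambda''$ is ultraparallel to both lines.

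A slide, a crossing, a slide and a crossing now take the pair through $\Lambda''$ to $\Lambda'$. If each slide halves the length, the construction depends continuously on $\vartheta$. So there are absolute constants $\delta\in(0,1)$ and $R_0$ such that the construction stays within distance $R_0$ of $z$ and the final pair has length at least $2\delta$.

Put $b=(R-R_0)/3$. Since $L\ge1$, we may assume $b\ge1$. Let $\mathcal B'$ be the concentric closed ball of radius $b$. Let $a>0$ be the minimum of $\rho$ over pairs of length $1$ in $\mathcal B'$, and let $z$ be the midpoint of a minimising pair.

For $p\in\mathcal B'$, split $[z,p]$ into at most $3b/\delta$ pieces of length at most $\delta$. Each piece is obtained from the minimising pair by the four moves above and one more slide, all inside $\mathcal B$. Hence
$$\rho(z,p)\le3bL^5a/\delta.$$

On the other hand, if $p,q\in\mathcal B'$ are at distance at least $1$, some $T^t_p$ sends them to a pair of length $1$ in $\mathcal B'$. So $\rho(p,q)\ge a/L$.

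A maximal $1$-separated subset of $\mathcal B'$ has at least $e^{(d-1)(b-1)}$ points, since this is a lower bound for the ratio of the volumes of hyperbolic balls of radii $b$ and $1$. Comparing Euclidean volumes gives
$$e^{(d-1)(b-1)}\le(1+6bL^6/\delta)^d.$$
As $d\ge2$, we obtain $L^6\ge c'e^{b/2}/b$, and the theorem follows. ∎

The rate $1/37$ is not optimised. Exponential growth is nevertheless the correct behaviour, because normal coordinates at the centre give $L\le\sinh(R)/R$.

## 6 Conclusions

We asked which latent spaces allow a pullback geometry that is stable on the whole data space, and how large the stability constant has to be.

**Characterisation of stable latent spaces.** They are exactly the products of admissible polyhedra. The global role of curvature differs from its local role. An open hemisphere admits globally Lipschitz midpoints, while hyperbolic space does not. This is consistent with the estimates and experiments in [7], which concern perturbations near a given data set.

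**Construction of stable diffeomorphisms.** The maps of Section 4 are explicit in one direction, and inverting them amounts to a strongly convex minimisation. Precomposing $\varphi$ with a bi-Lipschitz diffeomorphism of $\mathbb R^d$ preserves stability, so they can serve as the final layer of a learned map. In particular, a hyperbolic latent geometry can be made globally stable by restricting it to a polytope that contains the embedded data.

**The cost of stability.** A Euclidean latent polyhedron with $m$ facets requires a constant of order at least $m^{1/(d-1)}$, and this order is attained. A hyperbolic ball requires a constant exponential in its radius. We have not determined the best exponential rate, or the exact constant of a general polyhedron.
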